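\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Semi-Global Optimal Output Consensus over Unbalanced Directed Networks via Output Feedback: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the theorem of Zhang, Liu, Wang and Ji (arXiv:2111.08482) on semi-global optimal output consensus of uncertain nonlinear agents in normal form. The theorem is false as stated: an explicit two-agent system meets all of its assumptions and has a finite escape time however large the gains are. Two corrected versions follow from one short argument. First, the original controller works under the original assumptions whenever the inverse dynamics, driven by the reference of the optimal coordinator, remain uniformly bounded. This is automatic if the Lyapunov function assumed for the zero dynamics is quadratic, or if the inverse dynamics are input-to-state stable. Second, the original assumptions alone suffice if the coordinator is run at a sufficiently high constant speed. In both cases the outputs converge exponentially. The proof needs no Lyapunov function for the closed loop. It shows that one scalar signal per agent never meets an explicit decaying envelope.
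\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimal output consensus, the outputs of several dynamical agents must agree on the minimizer of a sum of private cost functions. For integrators, Kia \emph{et al.} \cite{Kia} gave an exponentially convergent algorithm over balanced digraphs. Unbalanced digraphs were handled in \cite{Zhu,ZLJ} by estimating the left null vector of the Laplacian online. For nonlinear agents, such an algorithm serves as a coordinator whose state each agent tracks. Tang and Wang \cite{TW} followed this route for agents in normal form, with state feedback and input-to-state stable (ISS) inverse dynamics.

Zhang, Liu, Wang and Ji \cite{ZLWJ} combined the coordinator with an internal model and a saturated high-gain observer. Their main result, \cite[Theorem 3]{ZLWJ}, asserts semi-global convergence by output feedback, with ISS replaced by a stability assumption on the zero dynamics.\footnote{All statements about that work refer to the arXiv version \cite{ZLWJ}. The text of the journal version \cite{Journal} was not consulted.} The argument belongs to the tradition of \cite{EK,TP,SIM,SH}. It imports the convergence of the coordinator from \cite{ZLJ}, applies a converse Lyapunov theorem, and balances five Lyapunov functions on nested level sets. A sixth is then added for the observer. We know of no simpler proof.

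That theorem cannot be proved exactly as stated. High gains make an output follow its reference, but they do not shorten the transient of the reference, and this transient can destabilize the inverse dynamics. The contributions of this note are the following.

1) A counterexample to \cite[Theorem 3]{ZLWJ} is given in Proposition~\ref{prop}. It is known that decaying inputs can destabilize a globally stable system \cite{SK,TH}. The example realizes this effect inside the closed loop, for all large gains at once.

2) The conclusion of \cite[Theorem 3]{ZLWJ} is proved, with an exponential rate, after either of two repairs. One keeps the controller and adds a boundedness condition on the inverse dynamics. The other keeps the assumptions and multiplies the right-hand side of the coordinator by a large constant.

3) The tracking proof is a single first-exit argument. While one scalar signal lies below an envelope, the other states are bounded one after another, by three uses of a linear estimate and one estimate for the inverse dynamics. A sign check then shows that the envelope is never reached. No result of \cite{ZLWJ} or \cite{ZLJ} is invoked.

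First-exit arguments of this kind come from funnel control \cite{IRS}, which has been combined with high-gain observers in \cite{CK} and with internal models in \cite{BHT}. Here the envelope appears only in the analysis, and the gains are constant. The changes of variables are the customary ones \cite{EK,SIM,SH,ZLWJ}, as is the use of saturation to outlast the peaking of the observer \cite{EK}.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} proves the corrected theorems, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:con} concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, $\col$ stacks its arguments, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes positive constants that may change from line to line. They are uniform in the initial data and uncertainties under consideration, and do not depend on the gains $g,K,\delta,h$ introduced below. Dependence on a gain is shown by a subscript, as in $C_g$.

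\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Graph Theory}
Consider a digraph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian is given by $(\mathcal Lp)_i=\sum_ja_{ij}(p_i-p_j)$. If the digraph is strongly connected, there is a positive vector $r$ with $r^\T\mathcal L=0$ and $r^\T\mathbf 1=1$. Moreover, $e^{-\mathcal Lt}$ is row stochastic, has a positive diagonal, and tends to $\mathbf 1r^\T$ exponentially \cite{Bullo}.

Put $\langle p,q\rangle=\sum_ir_ip_iq_i$, $|p|_r^2=\langle p,p\rangle$ and $p_\perp=p-\langle\mathbf 1,p\rangle\mathbf 1$. By $r^\T\mathcal L=0$ and connectivity, there is $\mu>0$ such that
\begin{equation}\label{gap}
\langle p,\mathcal Lp\rangle=\tfrac12\sum_{i,j}r_ia_{ij}(p_i-p_j)^2\ge\mu|p_\perp|_r^2 .
\end{equation}

\subsection{Problem Formulation}
Agent $i$ has a scalar input $u_i$, a scalar output $y_i$, and dynamics
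\begin{equation}\label{plant}
\begin{aligned}
\dot z_i&=f_{i0}(z_i,y_i,v,w),\qquad y_i=x_{i1},\\
\dot x_{ik}&=x_{i(k+1)},\qquad 1\le k<n_i,\\
\dot x_{in_i}&=f_{i1}(z_i,x_i,v,w)+b_i(w)u_i .
\end{aligned}
\end{equation}
The functions $f_{i0},f_{i1},b_i$ are twice continuously differentiable, and $b_i>0$. The parameter $w$ lies in a compact set $\mathbb W$. The disturbance obeys $\dot v=Sv$, with $v(0)$ in a compact set $\mathbb V_0$. The $z_i$-equation, with input $y_i$, is called the inverse dynamics. Agent $i$ owns a cost $c_i:\R\to\R$, and $s^\star$ is the minimizer of $\sum_ic_i$.

\begin{problem}\label{prob}
Given $R>0$, find a distributed output feedback controller with the following property. For all $(v(0),w)\in\mathbb V_0\times\mathbb W$ and all initial states with components in $[-R,R]$, the closed-loop solution exists and is bounded on $[0,\infty)$, and $y_i\to s^\star$ for every $i$.
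\end{problem}

The six assumptions of \cite{ZLWJ} are listed in their original order.

\begin{assumption}\label{a1}
Each $c_i$ is differentiable, and the difference quotients of $\nabla c_i$ lie in an interval $[\varpi_i,l_i]\subset(0,\infty)$. That is, $c_i$ is strongly convex with a Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a2}
The digraph is strongly connected.
\end{assumption}

\begin{assumption}\label{a3}
There are smooth maps $z_i^\star(s,v,w)$, vanishing at $(s,v)=0$, with $\frac{\partial z_i^\star}{\partial v}Sv=f_{i0}(z_i^\star,s,v,w)$.
\end{assumption}

\begin{assumption}\label{a4}
The matrix $S$ is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis.
\end{assumption}

Thus $v(t)$ stays in a compact set $\mathbb V$. From now on, $z_i^\star$ stands for $z_i^\star(s^\star,v,w)$, and we write $\bar z_i=z_i-z_i^\star$ and $x_i^\star=\col(s^\star,0,\dots,0)$.

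\begin{assumption}\label{a5}
The function $u_i^\star=-f_{i1}(z_i^\star,x_i^\star,v,w)/b_i(w)$ is a polynomial in $v$ with coefficients depending on $s^\star$ and $w$.
\end{assumption}

\begin{assumption}\label{a6}
There are $a_{i0}>0$ and continuously differentiable, positive definite, proper functions $V_{i0}$ such that
\begin{multline}\label{zero}
\nabla V_{i0}(\bar z)^\T\big[f_{i0}(z_i^\star+\bar z,s,v,w)-f_{i0}(z_i^\star,s,v,w)\big]\\
\le-a_{i0}\|\bar z\|^2
\end{multline}
for all $\bar z$, all $s\in\R$ and all $(v,w)\in\mathbb V\times\mathbb W$.
\end{assumption}

\begin{remark}
Positive definiteness and properness are implicit in \cite{ZLWJ}, which treats $V_{i0}$ as a Lyapunov function with compact sublevel sets. Without a sign condition, the unstable system $\dot z=z$ would qualify with $V_{i0}=-z^2$. The proof in \cite{ZLWJ} also differentiates $\nabla V_{i0}$, which is not needed here.
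\end{remark}

\section{Main Results}\label{sec:main}
The controller below is that of \cite{ZLWJ} with one extra parameter $\kappa\ge1$, the speed of the coordinator. The original controller is the case $\kappa=1$.

\subsection{Distributed Optimal Coordinator Design}
The references $y^r=\col(y_1^r,\dots,y_N^r)$ are generated by
\begin{equation}\label{coord}
\begin{aligned}
\kappa^{-1}\dot y_i^r&=-\nabla c_i(y_i^r)/\xi_i^i-\alpha_1(\mathcal Ly^r)_i-\alpha_2\zeta_i,\\
\kappa^{-1}\dot\zeta_i&=\alpha_1(\mathcal Ly^r)_i,\\
\kappa^{-1}\dot\xi_i&=-\textstyle\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}
\end{equation}
As in \cite{ZLWJ}, $\zeta_i(0)=0$, $\xi_i(0)$ is the $i$th unit vector of $\R^N$, and $\xi_i^i$ is the $i$th component of $\xi_i$. Then $\xi_i^i(t)=(e^{-\kappa\mathcal Lt})_{ii}$, which lies in a fixed interval $[\underline\xi,1]$ with $\underline\xi>0$. Let $\varpi=\min_i\varpi_i$ and $\ell=\max_il_i/\underline\xi$, and fix
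\begin{equation}\label{alpha}
\alpha_2\ge\ell^2/\varpi,\qquad\alpha_1\ge2\alpha_2/\mu .
\end{equation}
The convergence of the coordinator is known \cite{ZLJ}. The short proof below adapts the Lyapunov function of \cite[Theorem 1]{Kia}.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1} and \ref{a2} and (\ref{alpha}) hold. There is $\lambda_0>0$ such that, if all $|y_i^r(0)|\le R$, the solution of (\ref{coord}) is bounded and
\begin{equation}\label{ref}
|y_i^r-s^\star|+\kappa^{-1}|\dot y_i^r|\le Ce^{-\kappa\lambda_0t},
\end{equation}
where $C$ depends on $R$ but not on $\kappa$.
\end{theorem}

\begin{proof}
By rescaling time, take $\kappa=1$. Let $p=y^r-s^\star\mathbf 1$ and $q_i=\zeta_i+\nabla c_i(s^\star)/(\alpha_2r_i)$. Then
\[
\dot p=-Hp-\alpha_1\mathcal Lp-\alpha_2q+d,\qquad\dot q=\alpha_1\mathcal Lp .
\]
Here $H(t)$ is diagonal with entries in $[\varpi,\ell]$, and $d_i=\nabla c_i(s^\star)(1/r_i-1/\xi_i^i)$ decays exponentially. Since $\sum_i\nabla c_i(s^\star)=0$ and $r^\T\mathcal L=0$, we have $\langle\mathbf 1,q\rangle\equiv0$, so $\langle p,q\rangle=\langle p_\perp,q\rangle$. The function $E=\frac12(|p|_r^2+|p+q|_r^2)$ satisfies
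\begin{align*}
\dot E={}&-2\langle p,Hp\rangle-\alpha_1\langle p,\mathcal Lp\rangle-\alpha_2|q|_r^2\\
&-2\alpha_2\langle p_\perp,q\rangle-\langle q,Hp\rangle+\langle2p+q,d\rangle .
\end{align*}
The first two cross terms are at most $2\alpha_2|p_\perp|_r^2+\frac{\alpha_2}2|q|_r^2$ and $\varpi|p|_r^2+\frac{\alpha_2}4|q|_r^2$, respectively. By (\ref{gap}) and (\ref{alpha}),
\[
\dot E\le-\varpi|p|_r^2-\tfrac{\alpha_2}4|q|_r^2+\langle2p+q,d\rangle\le-E/C+C|d|_r^2 .
\]
Hence $p$, $q$ and $\dot p$ decay exponentially, at a rate independent of $R$.
\end{proof}

\subsection{Reference-Tracking Controller Design}
\subsubsection{Internal Model}
We recall the standard construction \cite[Chapter 6]{Huang}. Under Assumptions \ref{a4} and \ref{a5}, there are an observable pair $(\Gamma_i,\Phi_i)$, with $\Phi_i$ having imaginary spectrum, and a continuous map $\tau_i(v,w)$ such that $\dot\tau_i=\Phi_i\tau_i$ and $u_i^\star=\Gamma_i\tau_i$. For a controllable single-input pair $(M_i,G_i)$ of the same order with $M_i$ Hurwitz, the solution $T_i$ of $T_i\Phi_i-M_iT_i=G_i\Gamma_i$ is invertible. With $\theta_i=T_i\tau_i$ and $\Psi_i=\Gamma_iT_i^{-1}$, this gives
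\begin{equation}\label{theta}
\dot\theta_i=M_i\theta_i+G_iu_i^\star,\qquad u_i^\star=\Psi_i\theta_i .
\end{equation}

\subsubsection{Observer and Stabilizer}
Fix Hurwitz polynomials $\sigma^{n_i}+\sum_{k=1}^{n_i}\omega_{ik}\sigma^{n_i-k}$ and $\sum_{k=1}^{n_i}\gamma_{ik}\sigma^{k-1}$, with $\gamma_{in_i}=1$. Let $\beta_\delta$ be the projection of $\R$ onto $[-\delta,\delta]$. The controller is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=\Psi_i\eta_i+\bar u_i,\qquad\bar u_i=-\beta_\delta(K\tilde\vartheta_i),\\
\dot\eta_i&=M_i\eta_i+G_iu_i,\\
\dot{\tilde x}_{ik}&=\tilde x_{i(k+1)}+h^k\omega_{ik}(y_i-\tilde x_{i1}),\quad1\le k\le n_i,\\
\tilde\vartheta_i&=\textstyle\sum_{k=1}^{n_i}g^{n_i-k}\gamma_{ik}\tilde x_{ik}-g^{n_i-1}\gamma_{i1}y_i^r,
\end{aligned}
\end{equation}
where $\tilde x_{i(n_i+1)}=0$. Data are called \emph{admissible} if $(v(0),w)\in\mathbb V_0\times\mathbb W$, the variables $\zeta_i,\xi_i$ start as prescribed above, and all components of $z_i,x_i,\eta_i,\tilde x_i,y_i^r$ start in $[-R,R]$.

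The following condition is the one missing from \cite{ZLWJ}. It involves $R$ and $\kappa$, but none of $g,K,\delta,h$.

\smallskip
\noindent\textbf{Condition (B).} \emph{For each $i$, the solutions of
\[
\dot{\hat z}_i=f_{i0}(\hat z_i,y_i^r(t),v(t),w),\qquad\hat z_i(0)=z_i(0),
\]
are bounded on $[0,\infty)$, uniformly over admissible data.}
\smallskip

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a6} and (\ref{alpha}) hold, and let $R>0$ and $\kappa\ge1$ satisfy (B). There are thresholds such that, whenever
\[
g\ge g_0,\quad K\ge K_0(g),\quad\delta\ge\delta_0(g),\quad h\ge h_0(g,K,\delta),
\]
the controller (\ref{coord}), (\ref{ctrl}) solves Problem \ref{prob}. Moreover, for all admissible data,
\begin{equation}\label{concl}
|y_i-s^\star|+\|\bar z_i\|\le Ce^{-\lambda t},\quad\int_0^\infty\!|y_i-y_i^r|\,dt\le\frac Cg,
\end{equation}
where $\lambda>0$ does not depend on $R$ or on the gains.
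\end{theorem}

The coordinator receives no signal from the agents, so each agent can be treated separately, and we drop the index $i$. As long as $\bar z$ and $y$ stay in given compact sets, Assumption \ref{a3} and (\ref{zero}) with $s=s^\star$ yield a constant $L$, depending on these sets, such that
\begin{equation}\label{Vdot}
\tfrac d{dt}V_0(\bar z)\le-a_0\|\bar z\|^2+L|y-s^\star| .
\end{equation}
Two lemmas are needed. They are proved in the Appendices.

\begin{lemma}\label{lin}
Let $A$ be Hurwitz. For every sufficiently small $\nu>0$ there is $C$, depending only on $A$ and $\nu$, with the following property. If $\varrho>0$, $\psi(t)>0$, $\dot\psi\ge-\nu\varrho\psi$ and
\[
\|\dot p-\varrho Ap\|\le\nu\varrho\|p\|+\varrho\psi
\]
on $[0,t_e)$, then $\|p(t)\|\le C\big(e^{-\nu\varrho t}\|p(0)\|+\psi(t)\big)$ there.
\end{lemma}

\begin{lemma}\label{inv}
Under the hypotheses of Theorem \ref{th2}, there is $\lambda_1>0$, independent of $R$ and $\kappa$, with the following property. For all $\lambda\in(0,\lambda_1]$ and $\Lambda>0$ there are $\epsilon,C>0$ such that, for all admissible data and all $t_e\le\infty$, if a continuous input $y$ satisfies
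\[
|y-s^\star|\le\Lambda e^{-\lambda t}\ \text{ on }[0,t_e),\qquad\int_0^{t_e}|y-y^r|\,dt\le\epsilon,
\]
then the inverse dynamics satisfy $\|\bar z\|\le Ce^{-\lambda t}$ on $[0,t_e)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $A_c$ be the companion matrix with last row $-(\gamma_1,\dots,\gamma_{n-1})$. Let $A_o$ have first column $-\col(\omega_1,\dots,\omega_n)$, ones on the superdiagonal and zeros elsewhere. Choose $\nu$ and $\lambda$, common to all agents, so that Lemma \ref{lin} applies to $A_c$, $M$ and $A_o$, and $0<\lambda\le\min\{\nu,\lambda_0,\lambda_1\}$. Throughout, $g,h\ge1$, and constants may depend on $R$ and $\kappa$. Define
\begin{gather*}
\chi_1=y-y^r,\qquad\chi_k=x_k/g^{k-1}\quad(2\le k\le n),\\
\vartheta=g^{n-1}\textstyle\sum_{k=1}^n\gamma_k\chi_k .
\end{gather*}
Thus $\vartheta$ is $\tilde\vartheta$ with $x$ in place of $\tilde x$. Since $\|\chi(0)\|\le C$, there is $\Theta\ge1$, independent of $g$, with $|\vartheta(0)|\le(\Theta-1)g^{n-1}$. The envelope is
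\begin{equation}\label{env}
\Omega(t)=\Theta g^{n-1}\varphi(t),\qquad\varphi(t)=e^{-\nu gt}+g^{-1}e^{-\lambda t}.
\end{equation}
It satisfies $\Omega(0)-|\vartheta(0)|\ge1$, and
\begin{equation}\label{phi}
\frac{e^{-\lambda t}}g\le\varphi\le2e^{-\lambda t},\quad|\dot\varphi|\le\nu g\varphi,\quad\int_0^\infty\!\varphi\le\frac2{\lambda g}.
\end{equation}
Let $[0,t_e)$ be the largest interval on which the solution exists and $|\vartheta|<\Omega$. Steps 1--3 take place on this interval, with constants independent of $t_e$.

\textbf{Step 1.} \emph{The plant.} For $k<n$ we have $\dot\chi_k=g\chi_{k+1}$, with an extra term $-\dot y^r$ when $k=1$. Also $\chi_n=g^{1-n}\vartheta-\sum_{k<n}\gamma_k\chi_k$. By (\ref{ref}) and (\ref{phi}), the vector $\chi_a=\col(\chi_1,\dots,\chi_{n-1})$ therefore satisfies
\[
\|\dot\chi_a-gA_c\chi_a\|\le g\Theta\varphi+|\dot y^r|\le Cg\varphi .
\]
Lemma \ref{lin} with $\varrho=g$ gives $\|\chi_a\|\le C\varphi$, and hence $\|\chi\|\le C\varphi$. (For $n=1$ this is immediate, since $\chi=\vartheta$.) In particular,
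\[
|y-s^\star|\le Ce^{-\lambda t},\qquad\int_0^{t_e}|y-y^r|\,dt\le C/g .
\]
Because these constants do not depend on $g$, Lemma \ref{inv} applies for all $g$ above some $g_0$, and gives $\|\bar z\|\le Ce^{-\lambda t}$. Fix such a $g$. Put $\bar x=x-x^\star$ and $\Delta=f_1(z,x,v,w)+bu^\star$. As $\Delta$ is locally Lipschitz and vanishes at $(z^\star,x^\star)$,
\begin{equation}\label{Delta}
\|\bar x\|+|\Delta|\le C_ge^{-\lambda t}.
\end{equation}

\textbf{Step 2.} \emph{The internal model.} We have $\dot x_n=\Delta+b(u-u^\star)$. By (\ref{theta}), the input cancels from the equation of $\tilde\eta=\eta-\theta-G\bar x_n/b$:
\[
\dot{\tilde\eta}=M\tilde\eta+(MG\bar x_n-G\Delta)/b .
\]
Lemma \ref{lin} with $\varrho=1$ and (\ref{Delta}) give $\|\eta-\theta\|\le C_ge^{-\lambda t}$. Now $u-u^\star=\bar u+\Psi(\eta-\theta)$, and $\dot\vartheta-\dot x_n$ is a linear combination of $\chi_2,\dots,\chi_n$ and $\dot y^r$ with coefficients depending on $g$. Therefore
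\begin{equation}\label{xn}
|\dot x_n-b\bar u|+|\dot\vartheta-b\bar u|\le C_ge^{-\lambda t}.
\end{equation}
By (\ref{phi}), there is $D=D(g)>0$, independent of $K,\delta,h$, such that
\begin{equation}\label{key}
|\dot\vartheta-b\bar u|+|\dot\Omega|\le D\Omega .
\end{equation}
Take any $K$ and $\delta$ with
\begin{equation}\label{gains}
b(w)K>2D,\qquad b(w)\delta>D\Omega(0)\qquad(w\in\mathbb W),
\end{equation}
and set $t_0=1/\big(D\Omega(0)+\delta\max_{\mathbb W}b\big)$.

\textbf{Step 3.} \emph{The observer.} The errors $e_k=h^{n-k}(x_k-\tilde x_k)$ satisfy
\[
\dot e=hA_oe+\col(0,\dots,0,\dot x_n),\qquad\|e(0)\|\le Ch^{n-1},
\]
and $|\vartheta-\tilde\vartheta|\le C_g\|e\|$. Since $|\bar u|\le K|\tilde\vartheta|\le K(\Omega+C_g\|e\|)$, (\ref{xn}) gives $|\dot x_n|\le C_{g,K}(\|e\|+e^{-\lambda t})$. Once $\nu h$ exceeds this constant, Lemma \ref{lin} with $\varrho=h$ yields
\[
\|e\|\le C_{g,K}\big(h^{n-1}e^{-\nu ht}+h^{-1}e^{-\lambda t}\big).
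\]
As $\Omega\ge e^{-\lambda t}/g$, there is $h_0(g,K,\delta)$ such that, for $h\ge h_0$, this bound implies
\begin{equation}\label{obs}
|\vartheta-\tilde\vartheta|\le\Omega/2\qquad\text{whenever }t\ge t_0 .
\end{equation}

\textbf{Step 4.} \emph{The envelope is never reached.} Suppose that $t_e<\infty$. Steps 1--3 bound every state. So the solution continues past $t_e$, all the estimates hold at $t_e$ by continuity, and $|\vartheta(t_e)|=\Omega(t_e)$. The gap $\Omega-|\vartheta|$ starts at $1$ or more. By (\ref{key}) and $|\bar u|\le\delta$, it shrinks at rate at most $1/t_0$. Hence $t_e\ge t_0$.

Let $\varsigma$ be the sign of $\vartheta(t_e)$. At time $t_e$, (\ref{obs}) gives $\varsigma\tilde\vartheta\ge\Omega/2$, so (\ref{key}) and (\ref{gains}) give
\[
\tfrac d{dt}(\varsigma\vartheta-\Omega)\le D\Omega-b\min\{\delta,K\Omega/2\}<0 .
\]
This is impossible, since $\varsigma\vartheta-\Omega$ is negative before $t_e$ and zero at $t_e$.

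Thus $t_e=\infty$, and Steps 1--3 give boundedness and (\ref{concl}). Taking the largest of the agents' thresholds completes the proof.
\end{proof}

It remains to say when (B) holds. The result is the corrected form of \cite[Theorem 3]{ZLWJ}.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a6} and (\ref{alpha}) hold, and let $R>0$. In each of the following cases, (B) holds. Consequently, for gains $g,K,\delta,h$ as in Theorem \ref{th2}, the controller (\ref{coord}), (\ref{ctrl}) solves Problem \ref{prob} and the outputs converge exponentially.

(a) The speed $\kappa$ exceeds a threshold $\kappa_0(R)$.

(b) The speed is $\kappa=1$, and each agent has one of two properties. Either $\|\nabla V_{i0}\|\le C(1+V_{i0})$ everywhere, as when $V_{i0}$ is quadratic; or its inverse dynamics map bounded sets of inputs and initial states to bounded sets of trajectories, uniformly over $\mathbb V_0\times\mathbb W$, as when they are ISS.
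\end{theorem}

\begin{proof}
Write $V(t)=V_0(\hat z-z^\star)$, and let $\bar V$ bound $V(0)$ over admissible data.

(a) By (\ref{ref}), $y^r$ stays in an interval independent of $\kappa$. While $V\le\bar V+1$, (\ref{Vdot}) thus gives $\dot V\le L|y^r-s^\star|$ with $L$ independent of $\kappa$. The integral of the right side is at most $LC/(\kappa\lambda_0)$, which is less than $1$ for large $\kappa$. So $V$ never reaches $\bar V+1$.

(b) The second property gives (B) directly. Under the first, (\ref{zero}) with $s=y^r$ gives
\begin{align*}
\dot V&\le\nabla V_0^\T\big[f_0(z^\star,y^r,v,w)-f_0(z^\star,s^\star,v,w)\big]\\
&\le C(1+V)|y^r-s^\star| .
\end{align*}
By (\ref{ref}), $\log(1+V)$ is uniformly bounded.
\end{proof}

\begin{remark}
Condition (B) is also necessary for the gain-independent estimates (\ref{concl}). If they hold for arbitrarily large $g$, then Gronwall's inequality shows that $z_i\to\hat z_i$ on bounded time intervals as $g\to\infty$, so $\hat z_i$ inherits the bound on $z_i$.
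\end{remark}

\begin{remark}
Case (a) solves Problem \ref{prob} under the assumptions of \cite{ZLWJ} alone, and uses (\ref{zero}) only at $s=s^\star$. Its controller is the original one with the costs, the edge weights and $\alpha_2$ multiplied by $\kappa$. This changes neither $s^\star$ nor the communication links.
\end{remark}

\section{An Example}\label{sec:ex}
This section shows that some repair is unavoidable.

\begin{proposition}\label{prop}
There is a two-agent system over an unbalanced digraph that satisfies Assumptions \ref{a1}--\ref{a6}, with polynomial $f_{i0}$ and $V_{i0}$, and has the following property. Let $\kappa=1$ and $R=4$. For all $\alpha_1,\alpha_2,K,\delta,h>0$ and all $g\ge\max_i1/\gamma_{i1}$, some admissible solution of (\ref{plant}), (\ref{coord}), (\ref{ctrl}) escapes to infinity by time $\ln2$.
\end{proposition}

\begin{proof}
\emph{Network and costs.} Take $a_{12}=\frac13$ and $a_{21}=\frac23$. Then $r=\col(\frac23,\frac13)$ and $\xi_i^i(t)=r_i+(1-r_i)e^{-t}$. Define the costs, up to constants, by
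\[
\nabla c_i(s)=\begin{cases}s\,\xi_i^i(1),&s\le1,\\ \xi_i^i(2-s),&1\le s\le2,\\ s-1,&s\ge2.\end{cases}
\]
These gradients are continuous, with slopes between two positive constants. So Assumptions \ref{a1} and \ref{a2} hold, and $s^\star=0$.

\emph{Agents.} Both agents have $n=2$, $f_1=0$ and $b=1$. Nothing depends on $v$ or $w$, and $S=0$. For $z=\col(z_1,z_2)$, use the global polynomial coordinates $p=z_1$, $q=z_2+\frac23z_1^3$, and define $f_0$ by
\begin{equation}\label{pq}
\dot p=-p+y+yq(2p-q),\qquad\dot q=-q+ypq .
\end{equation}
For $y=s$, the point $(p,q)=(s,0)$ is an equilibrium, and $u^\star=0$. So Assumptions \ref{a3}--\ref{a5} hold, with $z^\star=0$ at $s^\star$.

In the $z$-coordinates, $f_0(0,s)=\col(s,0)$. This constant vector field has components $(s,2sp^2)$ in the coordinates $(p,q)$. Subtracting it from (\ref{pq}), the vector field in (\ref{zero}) becomes
\[
\dot p=-p+sq(2p-q),\qquad\dot q=-q-sp(2p-q).
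\]
Along it, $U=p^2+q^2$ satisfies $\dot U=-2U$ for every $s$. Also $\|z\|^2\le p^2+2q^2+\frac89p^6\le2U+U^3$. Hence $V_0=U+U^3$ is positive definite and proper, and its derivative is $-2U-6U^3\le-\|z\|^2$. Assumption \ref{a6} holds.

\emph{Escape.} On $[0,1]$, the functions
\begin{gather*}
y_i^r=2-t,\qquad\zeta_i=0,\qquad\eta_i=0,\\
x_i=\tilde x_i=\col\big(2-t+1/(g\gamma_{i1}),\,-1\big)
\end{gather*}
solve their closed-loop equations, because they give $\tilde\vartheta_i=0$ and $u_i=0$. Start each $z_i$ at $\col(2,-\frac{10}3)$, that is, at $p=q=2$. These data are admissible, and $y\ge1$ on $[0,1]$. By (\ref{pq}), $q$ stays positive and
\[
\tfrac d{dt}(p-q)=(yq-1)(p-q)+y,
\]
so $p\ge q$. Therefore $\dot q\ge q^2-q$, and $q(t)\ge2/(2-e^t)$ for as long as the solution exists.
\end{proof}

\begin{remark}
The gap in \cite{ZLWJ} lies in its Appendix A. In the notation used there, the level $c$ is defined in terms of a weight $\mu$, and the constants $\varsigma_{i1}$ and $\varsigma_{i10}$ depend on $c$. The weight $\mu$ is then required to exceed a multiple of $\varsigma_{i10}$, which is circular.
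\end{remark}

\section{Conclusion}\label{sec:con}
The assumptions of \cite{ZLWJ} do not protect the inverse dynamics from the transient of the coordinator. Protection follows from condition (B), which can always be enforced by speeding up the coordinator. Under (B), semi-global exponential convergence reduces to the inequality $|\vartheta|<\Omega$ for the explicit envelope (\ref{env}).

\appendices
\section{Proof of Lemma \ref{lin}}
Let $P>0$ solve $A^\T P+PA=-I$, and let $\nu\le1/(8\|P\|)$. For $Q=p^\T Pp$,
\begin{align*}
\dot Q&\le-\varrho\|p\|^2+2\varrho\|P\|\,\|p\|\,(\nu\|p\|+\psi)\\
&\le-\tfrac\varrho2\|p\|^2+4\varrho\|P\|^2\psi^2\le-4\nu\varrho Q+4\varrho\|P\|^2\psi^2 .
\end{align*}
Since $\psi(t')\le e^{\nu\varrho(t-t')}\psi(t)$ for $t'\le t$, integration gives $Q(t)\le e^{-4\nu\varrho t}Q(0)+2\|P\|^2\psi(t)^2/\nu$. \qed

\section{Proof of Lemma \ref{inv}}
\emph{Boundedness.} By (B), $V_0(\hat z-z^\star)\le\bar V$ for a uniform constant $\bar V$. The signals $y$ and $y^r$ stay in a fixed interval. Let $L$ be the constant in (\ref{Vdot}) for this interval and the compact set $\mathcal Z=\{V_0\le\bar V+2\}$. Choose $t_1\ge0$ with $L\Lambda e^{-\lambda t_1}/\lambda\le\frac12$.

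For $t\le t_1$, and as long as $\bar z\in\mathcal Z$, Gronwall's inequality gives $\|z-\hat z\|\le L'e^{L't_1}\epsilon$, where $L'$ is a Lipschitz constant of $f_0$ on the compact set concerned. Since $V_0$ is uniformly continuous on $\mathcal Z$, a small $\epsilon$ ensures $V_0(\bar z)\le\bar V+1$ at these times. After $t_1$, (\ref{Vdot}) allows $V_0(\bar z)$ to grow by at most $\frac12$. So $\bar z$ never leaves $\mathcal Z$, and integrating (\ref{Vdot}) gives
\begin{equation}\label{L2}
\int_0^{t_e}\|\bar z\|^2dt\le(\bar V+L\Lambda/\lambda)/a_0 .
\end{equation}

\emph{Decay.} Let $J=\frac{\partial f_0}{\partial z}(z^\star,s^\star,v,w)$. At $s=s^\star$, the bracket in (\ref{zero}) equals $J\bar z+O(\|\bar z\|^2)$, uniformly on $\mathbb V\times\mathbb W$. Also $\nabla V_0(\bar z)\to0$ as $\bar z\to0$, because $V_0$ has its minimum at $0$. Hence $\nabla V_0(\bar z)^\T J\bar z\le-\frac{a_0}2\|\bar z\|^2$ on a fixed ball around $0$.

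So $V_0$ is a common local Lyapunov function for all the linear systems $\dot p=J(v(t),w)p$, and they are asymptotically stable, uniformly in the initial time and in $(v(0),w)$. For linear systems this is equivalent to uniform exponential stability \cite[Theorems 4.9 and 4.11]{Khalil}. Their transition matrices from $t'$ to $t\ge t'$ are thus bounded by $Ce^{-3\lambda_1(t-t')}$, for some $\lambda_1>0$ independent of $R$ and $\kappa$.

On $\mathcal Z$ we have $\dot{\bar z}=J\bar z+O(\|\bar z\|^2+|y-s^\star|)$. By variation of constants, $\|\bar z\|\le m$, where
\[
\dot m=-3\lambda m+C\|\bar z\|^2+Ce^{-\lambda t},\qquad m(0)=C .
\]
With $C'=C^2/(4\lambda)$, we have $C\|\bar z\|^2\le C\|\bar z\|m\le(\lambda+C'\|\bar z\|^2)m$. Therefore $\dot m\le(-2\lambda+C'\|\bar z\|^2)m+Ce^{-\lambda t}$, and
\[
m(t)\le C(1+1/\lambda)\exp\Big(C'\!\int_0^{t_e}\|\bar z\|^2dt\Big)e^{-\lambda t}.
\]
The claim follows from (\ref{L2}). \qed

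\begin{thebibliography}{99}
\bibitem{Kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{Zhu} Y. Zhu, W. Yu, G. Wen, and W. Ren, ``Continuous-time coordination algorithm for distributed convex optimization over weight-unbalanced directed networks,'' \emph{IEEE Trans. Circuits Syst. II}, vol. 66, 2019.
\bibitem{ZLJ} J. Zhang, L. Liu, and H. Ji, ``Optimal output consensus of second-order uncertain nonlinear systems on weight-unbalanced directed networks,'' arXiv:2107.04056, 2021.
\bibitem{TW} Y. Tang and X. Wang, ``Optimal output consensus for nonlinear multiagent systems with both static and dynamic uncertainties,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 1733--1740, 2021.
\bibitem{ZLWJ} J. Zhang, L. Liu, X. Wang, and H. Ji, ``Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback,'' arXiv:2111.08482, 2021.
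\bibitem{Journal} J. Zhang, L. Liu, X. Wang, and H. Ji, ``Distributed optimal coordination of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback,'' journal article, record at scholars.cityu.edu.hk.
\bibitem{EK} F. Esfandiari and H. K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol. 56, 1992.
\bibitem{TP} A. R. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 33, 1995.
\bibitem{SIM} A. Serrani, A. Isidori, and L. Marconi, ``Semi-global nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{SH} Y. Su and J. Huang, ``Cooperative semi-global robust output regulation for a class of nonlinear uncertain multi-agent systems,'' \emph{Automatica}, vol. 50, 2014.
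\bibitem{SK} E. D. Sontag and M. Krichman, ``An example of a GAS system which can be destabilized by an integrable perturbation,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{TH} A. R. Teel and J. Hespanha, ``Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials,'' \emph{IEEE Trans. Autom. Control}, vol. 49, pp. 1407--1410, 2004.
\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.
\bibitem{CK} D. Chowdhury and H. K. Khalil, ``Funnel control for nonlinear systems with arbitrary relative degree using high-gain observers,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{BHT} T. Berger, C. M. Hackl, and S. Trenn, ``Asymptotic tracking by funnel control with internal models,'' arXiv:2310.15544, 2023.
\bibitem{Bullo} F. Bullo, \emph{Lectures on Network Systems}. Kindle Direct Publishing, 2019.
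\bibitem{Huang} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
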